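# Zero-Sum Markov Games with Control, Stopping, and Random Rewards: Stopping as State-Dependent Discounting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the right to stop can replace discounting in a zero-sum Markov game in which both players control and stop. The state space is countable, and compactness, continuity and integrability conditions are assumed. The rewards receive shocks that are independent across states and known to both players. We prove that the lower and upper values have the same laws as the extremal solutions of a Shapley equation in which stopping is replaced by a nonlinear state-dependent discount. Suppose that the gap between the two terminal rewards is bounded. Then arbitrarily small Gaussian shocks to the running and terminal rewards make the undiscounted game almost surely determinate: the players can guarantee the same value, up to any error, with bounded stopping times. For identically distributed rewards with bounded gap, we give the necessary and sufficient condition on their law for this to hold in every game. In the Gaussian case we also obtain expected error bounds that depend neither on the number of states nor on the discount factors.

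## 1 Introduction

Two parties who can each end a relationship at a known price seem to have little need of discounting. If continuation is very costly to one of them, that party leaves, so the value always lies between the termination payments. This bound does not determine the value, however. Without discounting, the Shapley equation may have many solutions, and the outcome may depend on how an endless play is scored. We show that independent variation of the rewards from state to state can remove this ambiguity, and that it does so by acting, in law, exactly as a state-dependent discount.

We first recall the work on games with control and stopping. Ghosh and Mallikarjuna Rao [11] treat bounded rewards with a constant discount factor, and Pal and Saha [17] treat continuous time. Feng and Guo [8] allow unbounded rewards and state-dependent discount factors with supremum $\bar\alpha<1$. They assume $\bar\alpha m<1$, where $m$ is the growth rate of a weight function, and their error bounds deteriorate as $\bar\alpha\to1$. Undiscounted games between a controller and a stopper have been solved under absorption or ergodicity conditions [4, 5].

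The same ambiguity appears as the problem of draws in games with random data. Wästlund [19] shows that the upper and lower valuations agree in a game with a quitting option on the Poisson weighted infinite tree. Draws can occur on Galton–Watson trees [13]. In percolation games they are absent on $\mathbb Z^2$ and present on some lattices of higher dimension [12]. Games with random running rewards and no stopping are studied on trees and acyclic graphs in [1, 3, 10]. For cooperative decision networks, correlation decay is known when the randomness is strong relative to the interactions and the degree [9]. Smoothed analysis gives polynomial algorithms for finite deterministic games [2, 16].

These results on random games use the geometry of the graph, a bound on its degree, or its size. The model of [8] offers none of these. The state may return to earlier positions, and the players, who see all the rewards, may steer it around the states where stopping is attractive. To our knowledge, no previous result gives a condition on the reward distribution alone that excludes draws in all such games.

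We give such a condition, under the regularity conditions of Assumption 3.1. First, Theorem 4.1 shows that the laws of the lower and upper values are unchanged when the stopping map at each state is replaced by its quantile rearrangement. The rearranged map has an explicit Lipschitz constant $q(x)\le1$, which is smaller than one for Gaussian shocks. Second, Theorem 4.2 proves almost sure determinacy with $\alpha(x)q(x)$ in the role of the discount factor, so that $\alpha\equiv1$ is allowed. For identically distributed rewards with bounded terminal gap, Theorem 4.6 gives the exact criterion. Third, for a bounded gap and $\sup_x\alpha(x)q(x)<1$, we bound the expected error at a given initial state. The bound is exponential in the radius for truncation and of order $1/n$ for value iteration, and neither rate can be improved in general.

Section 2 describes the model, and Section 3 identifies its lower and upper values. Section 4 contains the main results. Section 5 treats computation, and Section 6 gives a queueing example.

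## 2 Problem formulation

We use the model of [8] with two changes: the discount factors may equal one, and the rewards are random. The state space $X$ is countable. The action sets at $x$ are $A(x)$ and $B(x)$, and $K:=\{(x,a,b):x\in X,\ a\in A(x),\ b\in B(x)\}$. The transition law $p(y\mid x,a,b)$, the base reward $r(x,a,b)$ and the discount function $\alpha:X\to(0,1]$ are deterministic.

The *environment* is a family of independent random vectors
$$(\xi(x),g_1(x),g_2(x))\in\mathbb R^3,\qquad x\in X. \tag{2.1}$$
Their laws may depend on $x$, and the three coordinates at one state may be dependent. We write $\mathbb P$ and $\mathbb E$ for probability and expectation over the environment, and put $\bar g:=\max\{g_1,g_2\}$. The environment is drawn once, before play, and both players know it.

A strategy of player $k$ consists of a randomized history-dependent policy $\pi^k\in\Pi^k$ and a stopping time $\theta^k\in\Theta$ of the history filtration. Let $\Theta_b$ be the set of bounded stopping times. For a fixed environment, $E_x^{\pi^1,\pi^2}$ denotes expectation over the play $(X_t,A_t,B_t)$ from $x$. Put
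$$\beta_t:=\prod_{k<t}\alpha(X_k),\qquad Z_t:=\sum_{k<t}\beta_k\big(r(X_k,A_k,B_k)+\xi(X_k)\big).$$
When $\tau:=\theta^1\wedge\theta^2$ is bounded, player 1 maximizes and player 2 minimizes
$$J(x,\pi^1,\theta^1,\pi^2,\theta^2):=E_x^{\pi^1,\pi^2}\Big[Z_\tau+\beta_\tau\big(g_1(X_\tau)I_{\{\theta^1\le\theta^2\}}+g_2(X_\tau)I_{\{\theta^2<\theta^1\}}\big)\Big]. \tag{2.2}$$
The lower and upper values are
$$J^-(x):=\sup_{\Pi^1\times\Theta_b}\ \inf_{\Pi^2\times\Theta}J(x,\cdot),\qquad J^+(x):=\inf_{\Pi^2\times\Theta_b}\ \sup_{\Pi^1\times\Theta}J(x,\cdot). \tag{2.3}$$

**Definition 2.1.** The game is *determinate* if $J^-=J^+$ on $X$. The common function $J$ is then its *value*. A pair of strategies with bounded stopping times is an *$\varepsilon$-Nash equilibrium at $x$* if the first guarantees at least $J(x)-\varepsilon$ and the second at most $J(x)+\varepsilon$, against every opposing strategy.

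**Remark.** A determinate game has value $J$ however (2.2) is extended to unbounded $\tau$. Determinacy can fail: with one state, $\alpha=1$, $r=\xi=0$ and $g_1<g_2$, we have $J^-=g_1$ and $J^+=g_2$. A failure state in the sense of [8] is represented by an absorbing state with zero rewards.

## 3 Preliminaries

The following assumption is in force throughout. It places no restriction on the discount factors.

**Assumption 3.1.** There is a deterministic function $V_0\ge1$ on $X$ such that:

(a) almost surely, $\max\{|r(x,a,b)|,|\xi(x)|,|g_1(x)|,|g_2(x)|\}\le c_0V_0(x)$ on $K$ for some finite random $c_0$;

(b) $\sup_{\pi^1,\pi^2}E_x^{\pi^1,\pi^2}V_0(X_t)<\infty$ for all $x$ and $t$;

(c) $A(x)$ and $B(x)$ are compact metric spaces, and $r(x,a,b)$, $p(y\mid x,a,b)$ and $\sum_yV_0(y)p(y\mid x,a,b)$ are finite and continuous in $(a,b)$.

**Remark.** Part (b) follows from $\sum_yV_0(y)p(y\mid x,a,b)\le mV_0(x)$ with any finite $m$. If every state has finitely many actions and finitely many successors, the whole assumption holds for every law of the environment. Indeed, the Borel–Cantelli lemma provides a $V_0$ satisfying (a), and (b) and (c) are then automatic.

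Let $M_{V_0}(X)$ be the space of functions with $\|u\|_{V_0}:=\sup_x|u(x)|/V_0(x)<\infty$. For $u\in M_{V_0}(X)$, define
$$\mathbb I_\alpha u(x):=\operatorname{val}\Big[r(x,a,b)+\alpha(x)\sum_yu(y)p(y\mid x,a,b)\Big], \tag{3.1}$$
where val is the value in mixed actions. Optimal mixed actions exist by (c). We have
$$\mathbb I_\alpha u(x)-\mathbb I_\alpha v(x)\le\alpha(x)\sup_{a,b}\sum_y\big(u(y)-v(y)\big)p(y\mid x,a,b). \tag{3.2}$$
Thus $\mathbb I_\alpha$ is monotone, and $\mathbb I_\alpha(u+\delta)\le\mathbb I_\alpha u+\delta$ for constants $\delta\ge0$. By Dini's theorem, the series in (c) converges uniformly in $(a,b)$. Hence
$$u_k\to u\text{ pointwise and }\sup_k\|u_k\|_{V_0}<\infty\quad\Longrightarrow\quad\mathbb I_\alpha u_k\to\mathbb I_\alpha u\text{ pointwise}. \tag{3.3}$$

Call $f=(f_x)_{x\in X}$ *admissible* if each $f_x:\mathbb R\to\mathbb R$ is bounded, nondecreasing and 1-Lipschitz, and the functions $f(\pm\infty):x\mapsto f_x(\pm\infty)$ belong to $M_{V_0}(X)$. Define
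$$\mathbb T_fu(x):=f_x(\mathbb I_\alpha u(x)).$$
For $S\subset X$, let $f^{S,\pm}_x$ equal $f_x$ if $x\in S$, and the constant $f_x(\pm\infty)$ otherwise.

**Lemma 3.2.** Let $f$ and $f'$ be admissible.

(a) The sequence $\mathbb T_f^nf(-\infty)$ increases to a fixed point $\underline u[f]$ of $\mathbb T_f$, and $\underline u[f]\le v$ whenever $\mathbb T_fv\le v$. The sequence $\mathbb T_f^nf(+\infty)$ decreases to a fixed point $\overline u[f]$, and $\overline u[f]\ge v$ whenever $\mathbb T_fv\ge v$.

(b) If $f\le f'$, then $\underline u[f]\le\underline u[f']$ and $\overline u[f]\le\overline u[f']$.

(c) If $S_k\uparrow X$, then $\underline u[f^{S_k,-}]\uparrow\underline u[f]$ and $\overline u[f^{S_k,+}]\downarrow\overline u[f]$.

*Proof.* We treat $\underline u$; the other case is symmetric.

(a) The operator $\mathbb T_f$ is monotone and takes values between $f(-\infty)$ and $f(+\infty)$. So the iterates increase, and their limit is a fixed point by (3.3). If $\mathbb T_fv\le v$, then $f(-\infty)\le v$, and all iterates are at most $v$.

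(b) Apply (a) with $v=\underline u[f']$.

(c) By (b), the sequence increases and is at most $\underline u[f]$. Its limit is a fixed point of $\mathbb T_f$ by (3.3), so it equals $\underline u[f]$. ∎

By (3.3), $\mathbb I_\alpha u(x)$ is a limit of continuous functions of finitely many coordinates of $u$. Therefore $\underline u[f]$ and $\overline u[f]$ depend measurably on $f$.

The family that describes the game is
$$\Phi_x(z):=\max\{\min\{z+\xi(x),g_2(x)\},g_1(x)\}. \tag{3.4}$$
It is almost surely admissible, and $u=\mathbb T_\Phi u$ is the constrained Shapley equation of [8]. Put $\hat u_n:=\mathbb T_\Phi^ng_1$ and $\check u_n:=\mathbb T_\Phi^n\bar g$. Directly from (3.4),
$$\begin{aligned}\Phi_x(z)>g_1(x)&\ \Longrightarrow\ \Phi_x(z)\le\min\{z+\xi(x),g_2(x)\},\\ \Phi_x(z)<g_2(x)&\ \Longrightarrow\ \Phi_x(z)\ge z+\xi(x).\end{aligned} \tag{3.5}$$

**Lemma 3.3.** Almost surely, $J^-=\underline u[\Phi]$ and $J^+=\overline u[\Phi]$.

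*Proof.* Consider functions with $v_t=\mathbb T_\Phi v_{t+1}$. Let player 1 stop as soon as $v_t(X_t)=g_1(X_t)$, and until then use a mixed action optimal for $\mathbb I_\alpha v_{t+1}(X_t)$. By (3.5), the process $Z_t+\beta_tv_t(X_t)$ stopped at $\tau$ is a submartingale, and the terminal reward is at least $v_\tau(X_\tau)$. Integrability follows from Assumption 3.1. Hence (2.2) is at least $v_0(x)$ whenever $\tau$ is bounded. In the same way, player 2 keeps (2.2) at most $v_0(x)$ by stopping as soon as $v_t(X_t)\ge g_2(X_t)$.

Take $v_t=\hat u_{n-t}$, $0\le t\le n$, for player 1, who then stops by time $n$. Take $v_t\equiv\underline u[\Phi]$ for player 2. This gives $\hat u_n\le J^-\le\underline u[\Phi]$. Taking $v_t=\check u_{n-t}$ for player 2 and $v_t\equiv\overline u[\Phi]$ for player 1 gives $\overline u[\Phi]\le J^+\le\check u_n$. Let $n\to\infty$. ∎

## 4 Equivalence in law and the existence of the value

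The map $\Phi_x$ has slope one wherever both players continue, so it supplies no contraction. We replace it by another random map with the same one-point distributions. For $\rho\in(0,1)$, let
$$Q_x(\rho,z):=\inf\{s:\mathbb P(\Phi_x(z)\le s)\ge\rho\}.$$
Quantiles preserve order and commute with translations, so $Q_x(\rho,\cdot)$ is bounded, nondecreasing and 1-Lipschitz. Define
$$\omega_x(\delta):=\sup_{\rho,z}\big[Q_x(\rho,z+\delta)-Q_x(\rho,z)\big],\qquad q(x):=\sup_{\delta>0}\frac{\omega_x(\delta)}{\delta}\le1. \tag{4.1}$$
We call $q(x)$ the *implied discount factor*. It depends only on the law of (2.1) at $x$.

Let $U_x$, $x\in X$, be independent and uniform on $(0,1)$, and put $\Psi_x(z):=Q_x(U_x,z)$. Then $\Psi_x(z)$ and $\Phi_x(z)$ have the same law for each $z$. Letting $z\to\pm\infty$ and using independence shows that $\Psi$ is almost surely admissible. The equation
$$u(x)=\Psi_x(\mathbb I_\alpha u(x)),\qquad x\in X, \tag{4.2}$$
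is a Shapley equation with a nonlinear discount function, as in [14], whose slope at state $x$ is at most $q(x)$.

**Theorem 4.1.** Let $f$ and $f'$ be almost surely admissible random families, each with independent coordinates. Suppose that $f_x(z)$ and $f'_x(z)$ have the same law for every $x$ and $z$. Then $\underline u[f]$ and $\underline u[f']$ have the same law on $\mathbb R^X$, and so do $\overline u[f]$ and $\overline u[f']$.

In particular, $J^-$ and $J^+$ have the laws of the least and greatest solutions of (4.2), respectively.

*Proof.* We treat least fixed points; reversing the inequalities gives the other case.

*Step 1: fixing the value at one state.* Fix an admissible $f$ and a state $x$. Let $u^s$ be the least fixed point of the family obtained by replacing $f_x$ with the constant $s$. For $s\le s'$, we have
$$u^s\le u^{s'}\le u^s+s'-s.$$
The first inequality is Lemma 3.2(b). The second follows from Lemma 3.2(a), because the operator defining $u^{s'}$ maps $u^s+s'-s$ below itself. Thus $h(s):=\mathbb I_\alpha u^s(x)$ is nondecreasing and 1-Lipschitz. Neither $u^s$ nor $h$ depends on $f_x$.

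Put $s^*:=\underline u[f](x)$. We claim that
$$\underline u[f]=u^{s^*},\qquad\text{and}\qquad s^*\le s\iff f_x(h(s))\le s. \tag{4.3}$$
If $f_x(h(s))\le s$, then $\mathbb T_fu^s\le u^s$. Hence $\underline u[f]\le u^s$, and in particular $s^*\le s$.

On the other hand, $\underline u[f]$ is a fixed point of the operator defining $u^{s^*}$, so $u^{s^*}\le\underline u[f]$. It follows that
$$f_x(h(s^*))\le f_x(\mathbb I_\alpha\underline u[f](x))=s^*.$$
The preceding paragraph now gives $\underline u[f]\le u^{s^*}$, so equality holds. Finally, for $s\ge s^*$,
$$f_x(h(s))\le f_x(h(s^*))+s-s^*\le s.$$
This proves (4.3).

*Step 2: replacing one map.* Let $f$ be random, and condition on $(f_y)_{y\ne x}$. This fixes $h$ and the curve $s\mapsto u^s$, and it leaves the law of $f_x$ unchanged. By (4.3), the conditional distribution function of $s^*$ is
$$s\mapsto\mathbb P\big(f_x(z)\le s\big)\big|_{z=h(s)}.$$
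This involves only the one-point laws of $f_x$. Since $\underline u[f]=u^{s^*}$, replacing $f_x$ by an independent copy of $f'_x$ does not change the law of $\underline u[f]$.

*Step 3: replacing all maps.* Let $S$ be finite. Outside $S$, the families $f^{S,-}$ and $(f')^{S,-}$ consist of independent random constants with the same laws. We may therefore take these constants to be the same. Applying Step 2 to each state of $S$ in turn shows that the two least fixed points have the same law. Let $S\uparrow X$ and use Lemma 3.2(c).

The last assertion follows from Lemma 3.3. ∎

**Remark.** On a finite acyclic graph the theorem follows by backward induction. Its content lies in the cycles, where the argument of $\Phi_x$ depends on $\Phi_x$ itself. The closest antecedents we know are discrete: the product formula for uniquely solvable feedback models [18], and the equivalence of threshold and cascade models [15]. Step 3 is Lindeberg's replacement method. Quantile couplings of one-site laws are familiar from Dobrushin's uniqueness theory [7], but here the laws of $\Phi_x(z)$ need not be conditional laws of the value.

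We will use the following identity. If $Y\le Y'$ are real random variables, then
$$\mathbb E[Y'-Y]=\int_{\mathbb R}\big[\mathbb P(Y\le s)-\mathbb P(Y'\le s)\big]\,ds. \tag{4.4}$$
The expected difference of an ordered pair thus depends only on its two marginal laws.

**Theorem 4.2.** Suppose that one of the following conditions holds.

(a) For some $\kappa<1$, we have $\alpha(x)q(x)\sum_yV_0(y)p(y\mid x,a,b)\le\kappa V_0(x)$ on $K$.

(b) For some constant $W>0$, we have $g_2-g_1\le W$ almost surely, and $\sup_x\omega_x(\alpha(x)\delta)<\delta$ for every $\delta>0$.

Then almost surely the game is determinate, and $J$ is the only solution of $u=\mathbb T_\Phi u$ in $M_{V_0}(X)$. It has the law of the unique solution of (4.2). On the same event, for every sequence of discount functions $\alpha_k\to\alpha$ pointwise, the corresponding values $J^\pm_k$ converge pointwise to $J$.

*Proof.* Under (a), inequality (3.2) shows that $\mathbb T_\Psi$ is a $\kappa$-contraction in $\|\cdot\|_{V_0}$. Hence $\underline u[\Psi]=\overline u[\Psi]$.

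Under (b), we have $\Phi_x(z')\le\Phi_x(z)+W$ for all $z,z'$, and the same holds for $\Psi_x$. So $M:=\sup_x(\overline u[\Psi]-\underline u[\Psi])(x)$ lies in $[0,W]$. By (3.2) and (4.1), $M\le\sup_x\omega_x(\alpha(x)M)$, which forces $M=0$.

In both cases, Theorem 4.1 shows that $J^-(x)$ and $J^+(x)$ have the same law. They are ordered, so (4.4) makes them equal almost surely. Uniqueness follows from Lemmas 3.2 and 3.3.

For the last assertion, note that $g_1\le J_k^\pm\le\bar g$. Every subsequence therefore has a pointwise convergent subsequence. Also,
$$|\mathbb I_{\alpha_k}u(x)-\mathbb I_\alpha u(x)|\le|\alpha_k(x)-\alpha(x)|\,\|u\|_{V_0}\sup_{a,b}\sum_yV_0(y)p(y\mid x,a,b).$$
Together with (3.3), this shows that each limit is a fixed point of $\mathbb T_\Phi$, and hence equals $J$. ∎

Condition (a) is the contraction condition of [8] with $\alpha(x)q(x)$ in place of $\bar\alpha$. We next estimate $q(x)$, omitting $x$ from the notation.

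**Proposition 4.3.**

(a) Let $g_k=g_k^0+\zeta$ for $k=1,2$, where $g_1^0,g_2^0$ are constants. Let $\xi\sim N(0,\sigma_1^2)$ and $\zeta\sim N(0,\sigma_2^2)$ be independent, with $\sigma_1,\sigma_2>0$, and put $w:=g_2^0-g_1^0$. If $w\le0$, then $q=0$. If $w>0$, then $q<1$ and
$$\frac q{1-q}\le\frac94\,\frac w{\sigma_1}\exp\Big(\frac{w^2}{8\sigma_2^2}\Big). \tag{4.5}$$

(b) Let $\xi,g_1,g_2$ be independent, with $g_1,g_2$ uniform on $[0,1]$. If $\xi$ has a continuous density bounded by $L$, then $q\le L/(2+L)$.

*Proof.* Put $G(s,z):=\mathbb P(\Phi(z)\le s)$ and $H:=\partial_sG+\partial_zG$. Suppose that $-\partial_zG\le\lambda H$ for some $\lambda>0$, and put $q_0:=\lambda/(1+\lambda)$. Then
$$\frac d{d\delta}G(s+q_0\delta,z+\delta)=\frac{\lambda H+\partial_zG}{1+\lambda}\ge0.$$
Hence $Q(\rho,z+\delta)\le Q(\rho,z)+q_0\delta$, that is, $q\le q_0$. It remains to find $\lambda$.

(a) If $w\le0$, then $\Phi\equiv g_1$. Otherwise, translate and rescale so that $\sigma_2=1$, $g_1^0=-c$ and $g_2^0=c$; this does not change $q$. Let $F$ and $\varphi$ be the standard normal distribution function and density, and put $y:=(s-z)/\sigma_1$. Then
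$$G=F(s-c)F(-y)+F(s+c)F(y),$$
$$H=\varphi(s-c)F(-y)+\varphi(s+c)F(y),\qquad -\partial_zG=\frac{\varphi(y)}{\sigma_1}\int_{-c}^c\varphi(s+v)\,dv.$$
For $v=(2\vartheta-1)c$ with $\vartheta\in[0,1]$,
$$\varphi(s+v)=e^{(c^2-v^2)/2}\varphi(s+c)^\vartheta\varphi(s-c)^{1-\vartheta}\le\frac{e^{c^2/2}H}{F(y)^\vartheta F(-y)^{1-\vartheta}},$$
because each summand of $H$ is at most $H$. Consequently,
$$\frac{-\partial_zG}H\le\frac{2ce^{c^2/2}}{\sigma_1}\int_0^1\frac{\varphi(y)\,d\vartheta}{F(y)^\vartheta F(-y)^{1-\vartheta}}.$$
The integral is even in $y$, so let $y\ge0$. Then $\varphi(y)/F(y)\le e^{-y^2/2}$, and the standard Mills ratio bound gives $\varphi(y)/F(-y)\le1+y$. The integrand is therefore at most
$$(1+y)e^{-\vartheta y^2/2}\le1+(e\vartheta)^{-1/2}.$$
The integral is at most $1+2/\sqrt e<9/4$. Undoing the scaling gives (4.5).

(b) For $0<s<1$, we have $G=s[1-(1-s)\mathbb P(\xi>s-z)]$. Hence
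$$H=1-(1-2s)\mathbb P(\xi>s-z)\ge\min\{1,2s\},\qquad -\partial_zG\le Ls(1-s).$$
The function $G$ is continuous, and it is constant on $s\le0$ and on $s\ge1$. So $\lambda=L/2$ works. ∎

**Corollary 4.4.** Let $g_1^0,g_2^0$ be deterministic functions with $g_2^0-g_1^0\le W$. At every state, add independent Gaussian shocks as in Proposition 4.3(a), with any fixed $\sigma_1,\sigma_2>0$. Under Assumption 3.1, the undiscounted game is almost surely determinate. Its value is the limit of the discounted values as the discount factors tend pointwise to one.

*Proof.* By (4.5), $\sup_xq(x)<1$. Apply Theorem 4.2(b) with $\alpha\equiv1$. ∎

We now show that condition (b) of Theorem 4.2 is the right one. For the rest of this section, $\alpha\equiv1$ and the vectors (2.1) have a common law with $g_2-g_1\le W$. We write $Q$, $\omega$ and $q$ without subscripts. The following game lets the players select any prescribed quantile.

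**Lemma 4.5.** Let $R\in\mathbb N\cup\{\infty\}$ and $z_0\in\mathbb R$. Let $d_0,d_1,\ldots$ be positive numbers with $d_{k-1}<\omega(d_k)$ for all integers $1\le k\le R$. There is a game with finite action sets, deterministic transitions and a state $o$ such that
$$\mathbb E[\check u_n(o)-\hat u_n(o)]\ge\tfrac12\,\mathbb E[\Phi_o(z_0+d_0)-\Phi_o(z_0)]$$
for all integers $1\le n\le R$. Its states form layers $Y_0=\{o\},Y_1,\ldots$, and for $k\le R$ every transition from $Y_{k-1}$ leads to $Y_k$.

*Proof.* For $k\ge1$, choose $\rho_k$ and $z_k$ with $Q(\rho_k,z_k+d_k)-Q(\rho_k,z_k)>d_{k-1}$. Quantile functions are left-continuous and have countably many jumps. After decreasing $\rho_k$ slightly, we may assume that both quantile functions are continuous at $\rho_k$. Choose $r_k$ such that
$$r_k+Q(\rho_k,z_k)<z_{k-1},\qquad r_k+Q(\rho_k,z_k+d_k)>z_{k-1}+d_{k-1}.$$

Let $Y_k$ have $N_k$ states, and put $j_k:=\lceil\rho_kN_k\rceil$. Write $m_k(u)$ for the $j_k$-th smallest value of $u$ on $Y_k$. By the law of large numbers, we can take $N_k$ so large that the event
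$$C_k:=\{r_k+m_k(\Phi_\cdot(z_k))\le z_{k-1},\ \ r_k+m_k(\Phi_\cdot(z_k+d_k))\ge z_{k-1}+d_{k-1}\}$$
has probability at least $1-2^{-k-1}$. Then $C:=\bigcap_kC_k$ has probability at least $1/2$ and is independent of $\Phi_o$.

At a state of $Y_{k-1}$, the base reward is $r_k$. Player 1 chooses $N_k-j_k+1$ states of $Y_k$, and player 2 chooses $j_k$ states of $Y_k$. The two sets meet, and the next state is their first common element in a fixed order. If $R$ is finite, the states of $Y_R$ are absorbing. Player 1 can choose the states with the largest values of $u$, and player 2 those with the smallest. Hence $\mathbb I_\alpha u=r_k+m_k(u)$ on $Y_{k-1}$.

On $C$, downward induction on $k=n,\ldots,0$ now gives
$$\hat u_{n-k}(y)\le\Phi_y(z_k),\qquad\check u_{n-k}(y)\ge\Phi_y(z_k+d_k),\qquad y\in Y_k.$$
The case $k=n$ is $g_1\le\Phi\le\bar g$, and each further step uses $C_k$. Take $k=0$ and then expectations, noting that $\check u_n\ge\hat u_n$ also off $C$. ∎

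**Theorem 4.6.** For independent, identically distributed vectors (2.1) with $g_2-g_1\le W$, the following are equivalent.

(a) $\omega(\delta)<\delta$ for every $\delta>0$.

(b) Every undiscounted game satisfying Assumption 3.1 is almost surely determinate.

(c) Every undiscounted game with finite action sets and deterministic transitions is almost surely determinate.

*Proof.* Theorem 4.2 shows that (a) implies (b). The remark after Assumption 3.1 shows that (b) implies (c).

Suppose that $\omega(\delta)=\delta$ for some $\delta>0$. For $0<d<\delta$, we have $\omega(\delta)\le\omega(d)+\delta-d$, so $\omega(d)=d$. The numbers $d_k:=\delta(1-2^{-k-1})$ therefore satisfy the hypothesis of Lemma 4.5 with $R=\infty$. Since $\omega(d_0)>0$, there is $z_0$ with $\mathbb E[\Phi_o(z_0+d_0)-\Phi_o(z_0)]>0$. Letting $n\to\infty$ in the lemma gives $\mathbb E[J^+(o)-J^-(o)]>0$ by bounded convergence. So (c) fails. ∎

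**Remark.** Neither kind of shock suffices alone. If $g_1<g_2$ are deterministic, then $Q(\rho,\cdot)$ has slope one on an interval, whatever the law of $\xi$. If $\xi=0$ and $\mathbb P(g_1<g_2)>0$, choose $z$, $\delta>0$ and $\rho$ with
$$\mathbb P(\bar g<z+\delta)<\rho<\mathbb P(g_1\le z).$$
Then $Q(\rho,z)\le z$ and $Q(\rho,z+\delta)\ge z+\delta$. In both cases (a) fails.

The games of Lemma 4.5 may have unbounded degrees. We do not decide whether running shocks alone suffice when the degrees are bounded. Our results therefore do not contain Wästlund's theorem [19], in which the quitting price is deterministic.

## 5 Computation of the value and equilibrium

In this section the vectors (2.1) need not be identically distributed. We assume that $g_2-g_1\le W$ almost surely, and that
$$\kappa:=\sup_x\alpha(x)q(x)<1.\qquad\text{Put}\quad\Lambda:=\frac{\sup_xq(x)}{1-\kappa}. \tag{5.1}$$
Theorem 4.2(b) then applies. In the setting of Corollary 4.4, $\Lambda$ is at most the right side of (4.5) with $w=W$, and $\kappa\le\Lambda_0/(1+\Lambda_0)$, where $\Lambda_0$ denotes that right side. These bounds do not involve $X$, the action sets, $p$, $r$ or $\alpha$.

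### 5.1 Computation of the value

For $S\subset X$, put $J_S^-:=\underline u[\Phi^{S,-}]$ and $J_S^+:=\overline u[\Phi^{S,+}]$. These correspond to ending the game on exit from $S$, with payment $g_1$ or $\bar g$. By Lemma 3.2, $J_S^-\le J\le J_S^+$.

**Theorem 5.1.** Fix $x\in X$.

(a) If $S$ contains every state reachable from $x$ in fewer than $R$ transitions, then $\mathbb E[J_S^+(x)-J_S^-(x)]\le W\kappa^R$.

(b) For $n\ge1$, we have $\mathbb E[\check u_n(x)-\hat u_n(x)]\le2\Lambda W/n$.

(c) Fix a common law for (2.1) with $0<q<1$, and let $0<q'<q$. There is $c>0$ such that, for every $R\ge1$, some undiscounted game has $x$ and $S$ as in (a) with $\mathbb E[J_S^+(x)-J_S^-(x)]\ge c(q')^R$.

*Proof.* (a) Put $e:=\overline u[\Psi^{S,+}]-\underline u[\Psi^{S,-}]$. Theorem 4.1 and (4.4) give $\mathbb E[J_S^+(x)-J_S^-(x)]=\mathbb Ee(x)$. We have $0\le e\le W$, and by (3.2),
$$e(y)\le\kappa\sup_{a,b}\sum_{y'}e(y')p(y'\mid y,a,b),\qquad y\in S.$$
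Apply this inequality $R$ times, starting at $x$.

(b) A superscript $\delta$ will indicate that $\delta$ has been added to every running reward. This replaces $\Phi_x$ by $\Phi_x(\cdot+\delta)$ and $\Psi_x$ by $\Psi_x(\cdot+\delta)$, and leaves $q(x)$ unchanged. Let $\tilde J^\delta$ solve the shifted equation (4.2). For $\delta<\delta'$, the number $M:=\sup_y(\tilde J^{\delta'}-\tilde J^\delta)(y)$ lies in $[0,W]$ and satisfies
$$M\le(\delta'-\delta)\sup_yq(y)+\kappa M.$$
By Theorem 4.1 and (4.4),
$$\mathbb E[J^{\delta'}(x)-J^\delta(x)]\le\Lambda(\delta'-\delta). \tag{5.2}$$

Now put $\delta:=W/n$. For every $\gamma\in\mathbb R$,
$$\check u_k^{\gamma}\le\hat u_k^{\gamma+\delta}+W-k\delta,\qquad0\le k\le n. \tag{5.3}$$
This is clear for $k=0$. If it holds for some $k<n$, then
$$\mathbb I_\alpha\check u_k^\gamma+\gamma\le\big(\mathbb I_\alpha\hat u_k^{\gamma+\delta}+\gamma+\delta\big)+W-(k+1)\delta,$$
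and applying $\Phi_x$ gives it for $k+1$. Taking $k=n$ in (5.3), we obtain
$$J^{\gamma-\delta}\le\hat u_n^\gamma\le J^\gamma\le\check u_n^\gamma\le J^{\gamma+\delta}. \tag{5.4}$$
Part (b) follows from (5.2) and (5.4) with $\gamma=0$.

(c) Choose $\delta$ with $\omega(\delta)>q'\delta$. Since $\omega(\delta)\le\lceil\delta/d\rceil\omega(d)$, there is $d_*>0$ such that $\omega(d)>q'd$ for all $0<d\le d_*$. Put $d_k:=d_*(q')^{R-k}$, so that $d_{k-1}<\omega(d_k)$ for $1\le k\le R$.

Choose $z$, independently of $R$, with $c_1:=\mathbb E[\Phi(z+d_*)-\Phi(z)]>0$. Cover $[z,z+d_*]$ by at most $2d_*/d_0$ intervals of length $d_0$. One of them, say $[z_0,z_0+d_0]$, satisfies
$$\mathbb E[\Phi(z_0+d_0)-\Phi(z_0)]\ge c_1(q')^R/2.$$
Apply Lemma 4.5 with $x=o$ and $S=Y_0\cup\cdots\cup Y_{R-1}$. In that game $J_S^-(o)=\hat u_R(o)$ and $J_S^+(o)=\check u_R(o)$, so $c=c_1/4$ works. ∎

**Remark.** The order $1/n$ in (b) is also sharp. Take one state, $r=0$, $\alpha=1$, and Gaussian shocks with gap $W$. Then $\check u_n-\hat u_n=(W-n|\xi|)^+$, whose mean is asymptotic to $W^2/(\sqrt{2\pi}\,\sigma_1n)$.

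The following algorithm uses a second sequence to decide when to stop, as does the continuous-time method of [6]. If action sets and successor sets are finite, it solves only finitely many matrix games.

**Algorithm I (Approximation of the value at $x$).**

Step 1: Choose $\varepsilon>0$, and set $n=0$.

Step 2: Increase $n$ by one, and compute $\hat u_n(x)$ and $\check u_n(x)$.

Step 3: If $\check u_n(x)-\hat u_n(x)\le\varepsilon$, return $\hat u_n(x)$. Otherwise go to Step 2.

The output is within $\varepsilon$ of $J(x)$. By Markov's inequality, more than $n$ iterations are needed with probability at most $2\Lambda W/(n\varepsilon)$.

### 5.2 Computation of an $\varepsilon$-Nash equilibrium

Fix $n\ge1$, and put
$$\delta:=W/n,\qquad v_-:=\hat u_n^{-\delta},\qquad v_+:=\check u_n^{\delta},\qquad\varepsilon_n:=v_+-v_-.$$
Let $\pi_n^1$ be a stationary policy that is optimal for player 1 in the one-stage games $\mathbb I_\alpha v_-(y)$, $y\in X$. Define $\pi_n^2$ likewise for player 2 and $\mathbb I_\alpha v_+(y)$. Let $\theta_n^1$ and $\theta_n^2$ be the hitting times of $\{v_-=g_1\}$ and $\{v_+\ge g_2\}$.

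**Theorem 5.2.** The following hold for every $x\in X$.

(a) For every integer $m\ge n$, the pair $(\pi_n^1,\theta_n^1\wedge m;\ \pi_n^2,\theta_n^2\wedge m)$ is an $\varepsilon_n(x)$-Nash equilibrium at $x$. Moreover, $\mathbb E\varepsilon_n(x)\le4\Lambda W/n$.

(b) The expected discounted duration satisfies
$$E_x^{\pi_n^1,\pi_n^2}\sum_{t<\theta_n^1\wedge\theta_n^2}\beta_t\le\frac{n\,\varepsilon_n(x)}{2W},$$
and the right side has mean at most $2\Lambda$.

*Proof.* By (5.4), $J^{-2\delta}\le v_-\le J\le v_+\le J^{2\delta}$. The bounds on the means now follow from (5.2).

(a) The lower iterates increase, so $v_-(y)\le\Phi_y(\mathbb I_\alpha v_-(y)-\delta)$. By (3.5), wherever $v_->g_1$ we have $v_-\le g_2$ and $v_-+\delta\le\xi+\mathbb I_\alpha v_-$. Hence, for every $\pi^2$ and every bounded stopping time $\tau\le\theta_n^1$,
$$v_-(x)\le E_x^{\pi_n^1,\pi^2}\Big[Z_\tau+\beta_\tau v_-(X_\tau)-\delta\sum_{t<\tau}\beta_t\Big]. \tag{5.5}$$
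Take $\tau=\theta_n^1\wedge m\wedge\theta^2$. On $\{\tau<m\}$, the terminal reward is at least $v_-(X_\tau)$. On $\{\tau=m\}$, it is at least $v_-(X_\tau)-W$, while $\delta\sum_{t<m}\beta_t\ge W\beta_m$. So player 1 guarantees $v_-(x)$.

Similarly, wherever $v_+<g_2$ we have $v_+-\delta\ge\xi+\mathbb I_\alpha v_+$. For every $\pi^1$ and every bounded stopping time $\tau\le\theta_n^2$,
$$v_+(x)\ge E_x^{\pi^1,\pi_n^2}\Big[Z_\tau+\beta_\tau v_+(X_\tau)+\delta\sum_{t<\tau}\beta_t\Big]. \tag{5.6}$$
Take $\tau=\theta^1\wedge\theta_n^2\wedge m$. The terminal reward is at most $v_+(X_\tau)$ on $\{\tau<m\}$, and at most $v_+(X_\tau)+W$ on $\{\tau=m\}$. So player 2 guarantees $v_+(x)$.

(b) Use both policies and $\tau=\theta_n^1\wedge\theta_n^2\wedge m$. Subtract (5.5) from (5.6), use $v_+\ge v_-$, and let $m\to\infty$. ∎

**Algorithm II (Computation of an $\varepsilon$-Nash equilibrium at $x$).**

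Step 1: For $n=1,2,4,\ldots$, compute $\varepsilon_n(x)$ until $\varepsilon_n(x)\le\varepsilon$.

Step 2: Return $(\pi_n^1,\theta_n^1\wedge n;\ \pi_n^2,\theta_n^2\wedge n)$.

The algorithm terminates almost surely, since the means $\mathbb E\varepsilon_n(x)$ are summable along these indices.

## 6 A queueing game without discounting

The queueing example of [8] has discount factors bounded away from one, and its two termination payments agree beyond a threshold. We remove both features and allow several classes of tasks.

Let $X=\mathbb N_0^d$, and let $|x|$ be the total number of unfinished tasks. The client (player 1) and the provider (player 2) have finite action sets. In each period at most one coordinate changes, by one unit, with probabilities that may depend in any way on the state and the actions. Take $\alpha\equiv1$ and
$$r(x,a,b)=h|x|-c(a,b),\qquad g_1^0(x)=-\eta_1+k_1|x|,\qquad g_2^0(x)=\eta_2+k_2|x|.$$
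Here $c(a,b)$ is the service charge, $h,\eta_1,\eta_2>0$, and $0\le k_1\le k_2$. The gap $w:=g_2^0-g_1^0$ is unbounded if $k_1<k_2$.

Fix $\gamma>0$. At each state $x$, perturb the running reward and the pair of termination payments as in Proposition 4.3(a), with $\sigma_1=\sigma_2=\gamma w(x)$. Put
$$\Lambda_\gamma:=\frac9{4\gamma}e^{1/(8\gamma^2)},\qquad q_\gamma:=\frac{\Lambda_\gamma}{1+\Lambda_\gamma}.$$

**Proposition 6.1.** For all $d\ge1$ and $\gamma>0$, this game is almost surely determinate. If $k_1=k_2$, the results of Section 5 apply with $W=\eta_1+\eta_2$, $\kappa\le q_\gamma$ and $\Lambda\le\Lambda_\gamma$.

*Proof.* By (4.5), $q(x)\le q_\gamma$ for every $x$. Choose $\ell\ge1$ with $q_\gamma(1+1/\ell)^2<1$, and put $V_0(x):=(\ell+|x|)^2$. The standard deviations grow at most linearly in $|x|$, and the number of states with a given $|x|$ grows polynomially. The Borel–Cantelli lemma therefore gives Assumption 3.1(a). Also,
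$$\sum_yV_0(y)p(y\mid x,a,b)\le(1+1/\ell)^2V_0(x).$$
This yields Assumption 3.1(b) and condition (a) of Theorem 4.2, while Assumption 3.1(c) is automatic. The last assertion follows from (5.1). ∎

For illustration, let $k_1=k_2$ and $\gamma=1$. Then $\Lambda_\gamma<2.55$ and $q_\gamma<0.72$. Truncating the game at distance $R$ from the initial state leaves a mean error of at most $0.72^RW$. For each $n$, the strategies of Theorem 5.2 end the agreement within $5.1$ periods on average over the environment and the play. These bounds hold for any number of classes and any arrival and service probabilities, although neither party discounts the future.
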